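# How Many Redundant Terms Does Monoidal Strengthening Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Qualizza observed that monoidal strengthening can profit from redundant terms added to the disjunction $x_k\le 0\vee x_k\ge 1$. We determine which inequalities can be reached by finitely many cuts from such disjunctions. The setting is a feasible rational mixed integer program with a 0-1 variable $x_k$ and $p$ further integer variables, with lower bounds taken from the current linear relaxation. Copies of the original terms turn out to be as powerful as the same number of arbitrary terms. Further terms stop helping at a threshold, which equals $2,3,7$ for $p=1,2,3$ and always lies between $s_p$ and $2s_p^2$, where $s_p$ is the doubly exponential Sylvester sequence. Every valid rational inequality of every such program can be reached if and only if $p\le2$. A single tableau row can already require doubly exponentially many terms.

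## 1 Introduction

Let the variables $x_j\ge0$, $j\in J$, be integer for $j\in J_1\subseteq J$, and let them satisfy

$$\bigvee_{i=1}^q\Big(\sum_{j\in J}a_{ij}x_j\ge a_{i0}\Big),\tag{1}$$

with all $a_{i0}>0$. Given lower bounds $b_i<a_{i0}$ on the left-hand sides, the monoidal strengthening of Balas and Jeroslow [5] produces the cut $\bar\beta x\ge1$, where

$$\bar\beta_j=\begin{cases}\displaystyle\min_{m\in\mathbb Z^q,\ \sum_i m_i\ge0}\ \max_i\ \frac{a_{ij}+(a_{i0}-b_i)m_i}{a_{i0}}& j\in J_1\\[3mm] \displaystyle\max_i\ \frac{a_{ij}}{a_{i0}}& j\in J\setminus J_1.\end{cases}\tag{2}$$

For a basic 0-1 variable $x_k$ and the disjunction $(x_k\le0)\vee(x_k\ge1)$, this is the Gomory mixed integer (GMI) cut. Balas and Qualizza [6] apply (2) instead to

$$(x_k\le0)\vee(x_k\ge1)\vee\dots\vee(x_k\ge1)\qquad\text{or}\qquad(x_k\ge1)\vee(x_k\le0)\vee\dots\vee(x_k\le0).\tag{3}$$

They obtain their lopsided cuts, which sometimes dominate the GMI cut. The number of copies they use grows with the entries of the tableau row. Kazachkov and Balas [17] later studied the strengthening of many-term disjunctions computationally.

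Here we ask how far redundant terms can take us, and how many are needed to get there. We measure this by the inequalities that finitely many cuts can derive. By that measure the lopsided cuts need no extra terms, since they are split cuts (see Section 2). For the underlying idea the answer is very different.

- Arbitrary added terms derive exactly the same inequalities as the disjunctions (3) with equally many terms. These inequalities have a geometric characterization (Theorem 2.1).
- With $p$ integer variables besides $x_k$, the number of useful terms is bounded independently of the data. The least bound $Q(p)$ is $2,3,7$ for $p=1,2,3$, and $\log_2\log_2Q(p)=p+O(1)$ (Theorem 3.1).
- For $p\le2$, one extra copy suffices to derive every valid rational inequality. For $p\ge3$, some are out of reach whatever terms are added (Corollary 3.5).
- For every $q\ge2$, formula (2) applied to a suitable row and $q+1$ terms gives a cut that no finite sequence of $q$-term cuts can derive (Corollary 4.2).

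The study of finite derivability goes back to Cook, Kannan and Schrijver [9]. It was developed for lattice-free sets in [1, 7, 11], and Del Pia [10] gave a criterion for any family of lattice-free polyhedra that contains the splits. Theorem 2.1 follows the pattern of his criterion. Its new content is to identify the family that weakening produces, and to show that copies suffice.

When all valid disjunctions are allowed, the number of terms required is singly exponential in the number of integer variables (see [11, 14]). Dilated standard simplices were used for lower bounds in [1], and lattice-free simplices built from Sylvester numbers appear in [4]. Our upper bound adapts an idea of Batyrev [8] on polytopes with empty Fine interior, and rests on results of [3] and [15] about lattice simplices.

## 2 Copy cuts

Let $P$ be a rational polyhedron in the nonnegative orthant, with $0\le x_k\le1$ on $P$. The integer variables are $x_k$ and $p$ others, and there may be any number of continuous variables. We assume that the convex hull $P_I$ of the feasible points is nonempty. Let $\pi$ be the projection onto the integer variables. A *form* is an affine function of the integer variables with integer coefficients and integer constant.

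A term of (1) can be written as $y_i(x)\ge1$, where $y_i=(\sum_ja_{ij}x_j-b_i)/(a_{i0}-b_i)$. Its lower bound then reads $y_i\ge0$. We call $\bigvee_i(y_i\ge1)$ a *weakening* if the $y_i$ are affine and nonnegative on $P$ and, for each $\delta\in\{0,1\}$, one of the terms holds throughout $P\cap\{x_k=\delta\}$. This covers the addition of any terms to $(x_k\le0)\vee(x_k\ge1)$, with any lower bounds valid for $P$.

Monoidal strengthening turns a weakening into

$$\bigvee_i\ (y_i+z_i\ge1),\qquad z_i\text{ forms with }\sum_iz_i\ge0\text{ on }P.\tag{4}$$

This is valid, since at a feasible point either some $z_i\ge1$ or all $z_i=0$. The $z_i$ may involve $x_k$ and a constant, because $x_k$ and its slack $1-x_k$ are nonnegative integer variables too.

A *$q$-term cut* is a rational inequality that holds at all points of $P$ satisfying a disjunction (4) with at most $q$ terms. This includes (2) when the data are rational. As in lift-and-project, it also allows the terms to be combined with the constraints of $P$. We speak of a *copy cut* if the weakening is one of (3), that is, if one $y_i$ is $1-x_k$ and all others are $x_k$, or the reverse. An inequality is *derivable* with a class of cuts if it becomes valid after finitely many of them are added, each being a cut for the polyhedron obtained so far.

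Every split cut is a 2-term copy cut. Indeed, for a form $t$, take $y_1=1-x_k$, $y_2=x_k$ and $z_2=-z_1=t-x_k$. Then (4) becomes $(t\le0)\vee(t\ge1)$.

The lopsided cuts are of this kind. Given the row $x_k=f-\sum_ja_{kj}x_j$ with $0<f<1$, and writing $a^+=\max\{a,0\}$, the Right lopsided cut of [6] is equivalent to

$$x_k+\sum_{j\in J_1}\min\{1,a_{kj}^+/f\}\,x_j+\sum_{j\in J\setminus J_1}(a_{kj}^+/f)\,x_j\ge1 .$$

This holds on both sides of the split with $t=x_k+\sum_{j\in J_1:\,a_{kj}\ge f}x_j$. The Left cut is symmetric.

To describe what more terms can do, let $h(x)\ge0$ be a rational inequality valid for $P_I$, and put

$$R(h)=\pi(\{x\in P_I:h(x)=0\}).$$

This is an integral polyhedron, possibly empty. An integral polyhedron $S\subseteq R(h)$ is *critical* if $\pi(x)\in S$ for some $x\in P$ with $h(x)<0$. Taking convex combinations of $x$ with points of $P_I$ where $h=0$, we see that a critical $S$ satisfies

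$$\operatorname{relint}S\subseteq\pi(\{x\in P:h(x)<0\}).\tag{5}$$

In particular, it has no integer point in its relative interior.

A *certificate* of size $q$ for $S$ is a list of forms $t_1,\dots,t_q$, repetitions allowed, that are positive on $\operatorname{relint}S$ and whose sum on $S$ is a constant smaller than $q$. It proves that $\operatorname{relint}S$ has no integer point by rounding each $t_i>0$ to $t_i\ge1$, in the spirit of the verification scheme of Dey and Pokutta [12]. Let $\kappa(S)\in\{2,3,\dots,\infty\}$ be the least size of a certificate. If $x_k$ is not constant on $S\subseteq R(h)$, then $\kappa(S)=2$, as shown by the forms $x_k$ and $1-x_k$.

**Theorem 2.1.** *For $q\ge2$ the following are equivalent.*

*(a) $h\ge0$ is derivable with $q$-term cuts.*

*(b) $h\ge0$ is derivable with $q$-term copy cuts.*

*(c) $\kappa(S)\le q$ for every critical polyhedron $S$.*

*Proof.* Clearly (b) implies (a).

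Assume (a), and let $S$ be critical. We may suppose that $x_k$ equals a constant $\delta$ on $S$. Cuts change neither $P_I$ nor $R(h)$, and at the end of the derivation $S$ is no longer critical. Let $P'$ be the last polyhedron for which it is critical. Let (4), with $q'\le q$ terms, be the disjunction behind the next cut, and choose $l$ with $y_l\ge1$ on $P'\cap\{x_k=\delta\}$.

By (5), each point of $\operatorname{relint}S$ is $\pi(x)$ for some $x\in P'$ with $h(x)<0$. This $x$ is cut off, so it violates every term of (4). Hence on $\operatorname{relint}S$ we have $z_i<1$ for all $i$, $z_l<0$, and $\sum_iz_i\ge0$. The forms $1-z_i$ for $i\ne l$, together with $\sum_{i\ne l}z_i$, are therefore positive on $\operatorname{relint}S$. Their sum is $q'-1$, which proves (c).

Now assume (c). We prove (b) by induction on the dimension of $R=R(h)$.

If $R=\emptyset$, then $h$ has a positive minimum on $P_I$. The iterated split closures of a rational polyhedron converge to $P_I$ in the Hausdorff distance [11, Theorem 2], and each closure is obtained by finitely many rational split cuts ([9]; see also [2, Corollary 3.4]). So $h\ge0$ is derivable with split cuts.

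Let $R\ne\emptyset$. If $t$ is a form with $t\ge0$ on $R$, then for some rational $\varepsilon>0$

$$h+\varepsilon t\ge0\text{ on }P_I\qquad\text{and}\qquad R(h+\varepsilon t)=R\cap\{t=0\}.\tag{6}$$

Indeed, the first claim holds for small $\varepsilon$ by inspection of the finitely many vertices and extreme rays of $P_I$, and halving $\varepsilon$ gives the second. Note also that derivations can be concatenated, because a cut remains a cut when the polyhedron shrinks.

*Case 1: $R$ is not critical.* Then $h\ge0$ on $\{x\in P:\pi(x)\in R\}$. By Farkas' lemma there are a form $t$, nonnegative on $R$, and an integer $K>0$ such that $Kh\ge t$ on $P$. Applying (6) to $t+1$ gives a valid inequality $h+\varepsilon(t+1)\ge0$ that is nowhere tight on $P_I$, and hence derivable. After it has been derived, $h\ge0$ holds on both sides of the split $(t\le-1)\vee(t\ge0)$.

*Case 2: $R$ is critical.* We first find forms $t_i'$, positive on $\operatorname{relint}R$, such that $\bigvee_i(t'_i\le0)$ is a strengthening of (3) with at most $q$ terms. If $x_k$ is not constant on $R$, take $x_k$ and $1-x_k$.

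Suppose that $x_k=0$ on $R$, and let $t_1,\dots,t_{q'}$ be a certificate with $q'\le q$. Replacing $t_1$ by $q'-1-\sum_{i\ge2}t_i$ does not decrease it on $R$, so we may assume that $\sum_it_i=q'-1$ identically. Take

$$y_1=1-x_k,\quad z_1=-t_1,\qquad y_i=x_k,\quad z_i=1-t_i\quad(i\ge2).$$

Then $\sum_iz_i=0$, and (4) reads $\bigvee_i(t_i'\le0)$ with $t_1'=t_1+x_k$ and $t'_i=t_i-x_k$ for $i\ge2$. These forms agree with the $t_i$ on $R$, as required. If $x_k=1$ on $R$, exchange $x_k$ and $1-x_k$.

By (6), each $h_i=h+\varepsilon t_i'$ is nonnegative on $P_I$, and $R(h_i)$ is empty or a proper face of $R$. Since $h_i=h$ on $\pi^{-1}(R(h_i))$, a polyhedron that is critical for $h_i$ is critical for $h$. By induction, all inequalities $h_i\ge0$ are derivable. After they have been derived, $h\ge0$ holds on each term $t'_i\le0$, so it is a copy cut. □

The proof uses (c) only for faces of $R(h)$, so it is enough to test those.

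## 3 The number of copies

Let $Q(p)$ be the least $q\ge2$ with the following property: for every $P$ as in Section 2, each inequality that is derivable with an unrestricted number of terms is derivable with $q$-term copy cuts. The Sylvester numbers are $s_1=2$ and $s_{i+1}=1+s_1\cdots s_i$, that is, $2,3,7,43,1807,\dots$. They satisfy $2^{2^{i-2}}\le s_i\le2^{2^{i-1}}$ and $\sum_{j<i}1/s_j=1-1/(s_i-1)$.

**Theorem 3.1.** *$Q(1)=2$, $Q(2)=3$, $Q(3)=7$, and for $p\ge4$*

$$(s_{p-1}-1)(2s_{p-1}-3)<Q(p)\le2(s_p-1)^2 .$$

*In particular, $s_p\le Q(p)\le 2s_p^2$ for all $p\ge1$.*

The lower bound for $p+1$ is asymptotically equal to the upper bound for $p$, so the threshold is located to within one variable.

We need three lemmas. In the first two, $S$ is an $n$-dimensional integral polyhedron, and we identify the integer points of its affine hull with $\mathbb Z^n$. Forms on $\mathbb Z^n$ extend to the original space, so this does not affect $\kappa(S)$.

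**Lemma 3.2.** *If $\kappa(S)<\infty$, then $S$ has a certificate that consists of forms $t_0,\dots,t_d$, $1\le d\le n$, with multiplicities $w_0,\dots,w_d$ of greatest common divisor 1, and has the following property. The linear parts $v_0,\dots,v_d$ of the forms are the vertices of a $d$-simplex whose only other integer point is the origin, which lies in its relative interior.*

*Proof.* Let $V$ be the set of nonzero $v\in\mathbb Z^n$ for which $\mu(v)=\min_{x\in S}vx$ is finite. As $S$ is integral, $t_v=vx-\mu(v)$ is a form, and it is positive on the interior of $S$. Call a finitely supported $w\in\mathbb Q_+^V$ *good* if

$$\sum_vw_vv=0\qquad\text{and}\qquad\sum_vw_v(1+\mu(v))>0 .$$

This says that $\sum_vw_vt_v$ is a constant smaller than $\sum_vw_v$. So a good vector, scaled to be integral, gives a certificate. Conversely, a certificate gives a good vector: delete its constant forms, each of which is at least 1, and lower each remaining form to the corresponding $t_v$.

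Choose a good $w$ for which the convex hull of the support contains as few integer points as possible. Write $w$ as a sum of nonnegative rational solutions of $\sum_vw_vv=0$ with minimal supports. One summand is good, and we replace $w$ by it. The support $\{v_0,\dots,v_d\}$ is now the vertex set of a simplex with the origin in its relative interior.

Suppose that a convex combination $v=\sum_ic_iv_i$ is integral, nonzero and not a vertex. Then $v\in V$ and $\mu(v)\ge\sum_ic_i\mu(v_i)$. Let $\theta=\min\{w_i/c_i:c_i>0\}$. Giving weight $w_i-\theta c_i$ to $v_i$ and weight $\theta$ to $v$ yields a good vector. The convex hull of its support lies in the old simplex and misses one of its vertices, contrary to the choice of $w$. □

For a polytope $S$, the set $\{x:t_v(x)\ge1\text{ for all }v\in V\}$ is called its *Fine interior*. By compactness and Farkas' lemma, it is empty exactly when $\kappa(S)<\infty$. Lemma 3.2 is a simplicial counterpart of [8, Proposition 3.4].

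**Lemma 3.3.** *Let $\kappa(S)<\infty$. Then $\kappa(S)$ is at most $2,3,7$ for $n=1,2,3$ respectively, and at most $2(s_n-1)^2$ for $n\ge4$.*

*Proof.* Take the certificate of Lemma 3.2. Work in the lattice of integer points in the span of the $v_i$, and let normalized volume mean $d!$ times volume. Replacing $v_i$ by the origin gives a simplex whose normalized volume is a positive integer, and these $d+1$ integers are proportional to the $w_i$. Hence $\sum_iw_i$ is at most the normalized volume of the whole simplex.

For $d\le2$ the small simplices contain no integer points besides their vertices, so they are unimodular and $\sum_iw_i=d+1$. For $d\ge3$, an integral $d$-simplex with exactly one interior integer point has normalized volume at most $2(s_d-1)^2$ [3, Theorem 2.2]. Only the case $n=d=3$ remains.

By Kasprzyk's classification [15] of integral tetrahedra whose only non-vertex integer point is interior, $w$ is, up to order, one of

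$$(1,1,1,1),\ (1,1,1,2),\ (1,1,2,3),\ (1,2,3,5),\ (1,3,4,5),\ (2,3,5,7),\ (3,4,5,7).$$

The first three have sum at most 7. For the others, let $D=\sum_iw_it_i$, an integer constant smaller than $\sum_iw_i$. For $\theta>0$ put $n_i=\lfloor\theta w_i\rfloor$. The form $t=\lfloor\theta D\rfloor-\sum_in_it_i$ is nonnegative at the integer points of $S$, and hence on $S$. We choose $\theta$ as follows.

| $w$ | $D$ | $\theta$ | $(n_i)$ | $\lfloor\theta D\rfloor$ |
|---|---|---|---|---|
| $(1,2,3,5)$ | $\le10$ | $2/3$ | $(0,1,2,3)$ | $\le6$ |
| $(1,3,4,5)$ | $\le12$ | $2/5$ | $(0,1,1,2)$ | $\le4$ |
| $(2,3,5,7)$ | $\le16$ | $3/7$ | $(0,1,2,3)$ | $\le6$ |
| $(3,4,5,7)$ | $\le17$ | $2/7$ | $(0,1,1,2)$ | $\le4$ |

Since $v_1,v_2,v_3$ are linearly independent, $t$ is nonconstant, and so it is positive on the interior of $S$. In each line, $t$ together with $n_i$ copies of each $t_i$ is a certificate of size at most 7.

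This leaves $3t_0+4t_1+5t_2+7t_3=18$. Consider the form

$$g=12-2t_0-2t_1-3t_2-4t_3=(2t_1+t_2+2t_3)/3 .$$

At an integer point of $S$ we have $t_3\le2$, so $g-t_3\ge-2/3$, and hence $g\ge t_3$. Also $6g\le18$, and equality would force $4t_1=18$. Hence $g\le2$. The nonconstant forms $t_3$, $g-t_3$ and $2-g$ are thus a certificate of size 3. □

For the lower bounds, let $w_1,\dots,w_d$, $d\ge2$, be positive integers with greatest common divisor 1 and sum $D$. Call $w$ *admissible* if the all-ones vector $\mathbf 1$ is a combination, with positive coefficients, of $d$ linearly independent vectors $t\in\mathbb Z^d_+$ with $wt=D$. Such a combination is convex, because $w\mathbf 1=D$. Put

$$T_w=\operatorname{conv}\{t\in\mathbb Z_+^d:wt\le D\}.$$

**Lemma 3.4.** *Let $w$ be admissible. A form that is nonnegative on $T_w$ and vanishes at $\mathbf 1$ equals $c(D-wt)$ for an integer $c\ge0$. Moreover, $\kappa(T_w)=D+1$.*

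*Proof.* Such a form vanishes at the $d$ vectors in the definition, and hence on the hyperplane $wt=D$. So it equals $c(D-wt)$ with $c\ge0$, and $c$ is an integer because $cw$ is integral.

The form $D-wt$ together with $w_i$ copies of each coordinate $t_i$ is a certificate of size $D+1$. Conversely, the values at $\mathbf 1$ of a certificate of size $q$ are $q$ nonnegative integers with sum less than $q$, so one of them is zero. That form is $c(D-wt)$ with $c\ge1$. Its value at the origin is at least $D$, and therefore $q>D$. □

The vector $w=\mathbf 1$ is admissible, as the vectors $de_i$ show. For $d\ge3$, let $\sigma=s_{d-1}-1=s_1\cdots s_{d-2}$ and

$$D=\sigma(2\sigma-1),\qquad w=\Big(\frac D{s_1},\dots,\frac D{s_{d-2}},\ \sigma,\ \sigma-1\Big).\tag{7}$$

These weights are known from the study of weighted projective spaces [13, 16]. Their sum is $D(1-1/\sigma)+2\sigma-1=D$. They are admissible: use the vectors $s_ie_i$ with coefficients $1/s_i$ for $i\le d-2$, and the vectors $(2\sigma-1)e_{d-1}$ and $e_{d-1}+2\sigma e_d$ with coefficient $1/(2\sigma)$ each.

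*Proof of Theorem 3.1.* If $h\ge0$ is derivable, then every critical $S$ has $\kappa(S)<\infty$ by Theorem 2.1. Either $\kappa(S)=2$, or $x_k$ is constant on $S$ and $\dim S\le p$. Lemma 3.3 and Theorem 2.1 now give the upper bounds.

For the lower bounds, let $S\subseteq\mathbb R^p_+$ be an integral polytope with no integer point in its relative interior, and let $x^*\in\operatorname{relint}S$ be rational. With one continuous variable $\xi$, put

$$P=\{(x_k,x,\xi):0\le x_k\le1,\ (x,\xi)\in\operatorname{conv}((S\times\{0\})\cup\{(x^*,1)\})\}.\tag{8}$$

The inequality $\xi\le0$ is valid for $P_I$. Its critical faces are $\{0\}\times S$, $\{1\}\times S$ and $[0,1]\times S$. So it is derivable with $q$ terms exactly when $q\ge\kappa(S)$. Take $S=T_w$, with $w=(1,1)$ for $p=2$, and with $w$ from (7) for $d=p\ge3$. Lemma 3.4 gives $Q(2)\ge3$ and $Q(p)\ge\sigma(2\sigma-1)+1$. The latter equals 7 for $p=3$, and is always at least $\sigma(\sigma+1)+1=s_p$. □

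**Corollary 3.5.** *If $p\le2$, every rational inequality valid for $P_I$ is derivable with 3-term copy cuts. For every $p\ge3$ there are a polytope $P$ and a valid rational inequality that is not derivable with any number of terms.*

*Proof.* Let $p\le2$, and let $S$ be critical with $x_k$ constant. Then $\dim S\le2$, and $\operatorname{relint}S$ has no integer point. Up to a unimodular transformation, such an integral polyhedron is $[0,1]$, or a two-dimensional subset of $[0,1]\times\mathbb R$, or the triangle $T_{(1,1)}$ (see [4]). In each case $\kappa(S)\le3$.

For $p\ge3$, consider

$$S=\{x\in\mathbb R^3:0\le x_i+x_j\le2\text{ for all }i<j\}.$$

Take the three sums as coordinates. Then $S$ is the cube $[0,2]^3$, and the lattice consists of the integer vectors with even sum. It contains the vertices and the six facet centers, but not the center of the cube. At each facet center some form of any certificate vanishes, and that form must define the facet. So every certificate has at least six distinct forms, while Lemma 3.2 would provide one with at most four. Hence $\kappa(S)=\infty$. Now use (8) with an integer translate of $S$ placed in $\mathbb R^p_+$. □

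## 4 Cuts from a single row

The polytopes (8) have many constraints. We now show that large numbers of terms are needed already in the setting of [6]. Here $P$ is given by one row

$$x_k=f+\sum_{j\in J_1}r_jx_j+\xi^+-\xi^-,\qquad0\le x_k\le1,\quad x_j,\ \xi^+,\ \xi^-\ge0,\tag{9}$$

where $\xi^+$ and $\xi^-$ are continuous. The cut comes directly from formula (2), and every added term is a copy of $x_k\ge1$ or an infeasible term $x_k\ge c$ with $c>1$. The lower bounds are those implied by $0\le x_k\le1$.

**Theorem 4.1.** *Let $w\in\mathbb Z^d$ be admissible with sum $D$, and let $f\in(0,1)$ be rational. There are a rational row (9) with $|J_1|=d+3$ and rationals $1=c_1<\dots<c_d$ such that the cut (2) from the $(D+1)$-term disjunction*

$$(x_k\le0)\ \vee\ \bigvee_{i=1}^d\ \underbrace{(x_k\ge c_i)\vee\dots\vee(x_k\ge c_i)}_{w_i\text{ copies}}\tag{10}$$

*agrees with the GMI cut on $\xi^+$ and $\xi^-$, but is not derivable with $D$-term cuts.*

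*Proof.* We build the row so that an affine image of $T_w$ lies in a critical polytope.

*The disjunction.* Choose primes $N_0<N_1<\dots<N_d$, all congruent to 1 modulo $D$. Then $N_0>D$ and $N_1>2D$. Put

$$\lambda_i=N_0\Big(\frac1{N_1}-\frac1{N_i}\Big)\in[0,1),\qquad c_i=\frac1{1-\lambda_i}\qquad(i=1,\dots,d).$$

Formula (2) gives $\xi^+$ and $\xi^-$ the coefficients $1/(1-f)$ and $1/f$, as in the GMI cut.

Index vectors by $0,\dots,d$, set $w_0=1$, and let $\alpha=(0,1,\dots,1)$ and $\gamma=(1,\lambda_1,\dots,\lambda_d)$. Define a group and a homomorphism on it by

$$G=\Big\{(u,v,m)\in\mathbb Q\times\mathbb Q\times\mathbb Z^{d+1}:\sum_{i=0}^dw_im_i=0\Big\},\qquad\varphi(u,v,m)=u\gamma+v\alpha-m .$$

With $(u,v,m)\in G$ we associate the row entry $r=(1-f)u-fv$. If $\varphi(u,v,m)\ge0$, then (2) gives an integer variable with this entry a coefficient of at most $u+v$. To see this, use the multiplier $m_0$ for $x_k\le0$ and $m_i$ for every copy of $x_k\ge c_i$. From $m_0\le u$ and $m_i\le\lambda_iu+v$ we get

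$$\frac{-r+m_0}{f}\le u+v,\qquad\frac{r+c_im_i}{c_i-f}\le u+v .$$

*The row.* The kernel of $\varphi$ is isomorphic to the group of integer points in the span of $\alpha$ and $\gamma$ that satisfy $\sum_iw_im_i=0$. Since $\sum_iw_i\alpha_i=D\neq0$, these are the integer points of a rational line. So the kernel is infinite cyclic, with a generator $g^*$.

Next, $\varphi(G)$ contains the lattice $\Lambda=\bigoplus_{i=0}^d\mathbb Z\,e_i/N_i$. Indeed, it contains $\alpha$ and all integer $m$ with $\sum_iw_im_i=0$, and hence all integer $m$ with $\sum_iw_im_i\equiv0\pmod D$. It also contains

$$\rho=\frac{\gamma}{N_0}-\frac{\alpha}{N_1}=\Big(\frac1{N_0},-\frac1{N_1},\dots,-\frac1{N_d}\Big).$$

The integer vector $m=N_0\cdots N_d\,\rho$ has $\sum_iw_im_i\equiv1\pmod D$, so $\varphi(G)\supseteq\mathbb Z^{d+1}$. By the Chinese remainder theorem, $\mathbb Z^{d+1}+\mathbb Z\rho=\Lambda$.

Let $\eta$ be the vector with $\eta+\alpha/N_1\in\Lambda$ and $0\le\eta_i<1/N_i$ for all $i$. Then $\eta\in\varphi(G)$ and $\eta_0=\eta_1=0$. Also $\eta+\gamma/N_0\in\Lambda$, because $\rho\in\Lambda$. Choose elements $g^j=(u_j,v_j,m^j)\in G$ with

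$$\varphi(g^j)=e_j/N_j\quad(0\le j\le d),\qquad\varphi(g^{d+1})=\eta,\qquad g^{d+2}=g^*.$$

Let $r_0,\dots,r_{d+2}$ be the associated row entries. On $P$, the cut (2) implies

$$h:=\sum_j(u_j+v_j)x_j+\frac{\xi^+}{1-f}+\frac{\xi^-}f-1\ge0 .$$

It suffices to show that $h\ge0$ is not derivable with $D$-term cuts.

*Tight points.* For $t\in\mathbb R^d$, write $\hat t=(D-\sum_{i\ge1}w_it_i,\ t_1,\dots,t_d)$. The elements $g^0,\dots,g^d,g^*$ form a basis of the real span of $G$. So the equations

$$x_{d+1}=\ell,\qquad\sum_jx_jg^j=(-\varepsilon,\ 1-\delta,\ \alpha-\hat t\,)\tag{11}$$

have a unique solution $x=X(t,\ell,\delta,\varepsilon)$, which is an affine function of its arguments. Applying $\varphi$ gives

$$x_i=N_i\,(\hat t-\delta\alpha-\varepsilon\gamma-\ell\eta)_i\qquad(0\le i\le d).\tag{12}$$

Suppose that $t$ and $\ell$ are integral, $\delta$ and $\varepsilon$ are rational, and $\delta\alpha+\varepsilon\gamma+\ell\eta\in\Lambda$. Then $x_0,\dots,x_{d+1}$ are integers. By (11), $x_{d+2}g^*$ then lies in $G$, so $x_{d+2}$ is an integer too.

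Write $X(t)=X(t,0,0,0)$ and $t'=(0,1,\dots,1)\in T_w$, and consider the points

$$X(t)\ \ (t\in T_w\cap\mathbb Z^d),\qquad A=X(\mathbf 1,D,D/N_1,0),\qquad B=X(t',D,0,D/N_0).\tag{13}$$

The points $X(\mathbf 1,1,1/N_1,0)$ and $X(t',1,0,1/N_0)$ are integral. As $X$ is affine,

$$A-X(\mathbf 1)\in D\,\mathbb Z^{d+3},\qquad B-X(t')\in D\,\mathbb Z^{d+3}.\tag{14}$$

So all points (13) are integral.

They also have $x_0,\dots,x_{d+1}\ge0$. For $X(t)$ this is clear from (12). For $A$ we have $x_0=0$ and $x_i/N_i\ge1-D/N_1-D/N_i\ge0$ for $1\le i\le d$. For $B$ we have $x_0/N_0=w_1-D/N_0>0$, $x_1=0$, and $x_i/N_i\ge1-D/N_1>0$ for $2\le i\le d$. Moreover, $x_0+\dots+x_{d+1}>0$ at each of these points.

Replacing every $g^j$, $j\le d+1$, by $g^j-Kg^*$ leaves $x_0,\dots,x_{d+1}$ unchanged and adds $K(x_0+\dots+x_{d+1})$ to $x_{d+2}$. Taking a large integer $K$, we may assume that the $g^j$ were chosen so that the points (13) are nonnegative.

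Complete each of them by $\xi^+=(1-f)\varepsilon$ and $\xi^-=f\delta$. By (11),

$$\sum_jr_jx_j=-(1-f)\varepsilon-f(1-\delta),\qquad\sum_j(u_j+v_j)x_j=1-\delta-\varepsilon .$$

So we obtain feasible points with $x_k=0$ and $h=0$. Let $S\subseteq R(h)$ be the convex hull of their projections. At the midpoint of the completions of $A$ and $B$, both $\xi^+$ and $\xi^-$ are positive. Decreasing them by the same small amount keeps the point in $P$ and makes $h$ negative. Thus $S$ is critical.

*The bound.* Suppose that $S$ has a certificate of size at most $D$. Its forms take values in $[0,D-1]$ on $S$, and one of them, $\tau$, vanishes at the integer point $X(\mathbf 1)$. The affine function $t\mapsto\tau(X(t))$ is integral on $\mathbb Z^d$, so it is a form. By Lemma 3.4 it equals $c(D-\sum_{i\ge1}w_it_i)$ for an integer $c\ge0$, and evaluating at $t=0$ shows that $c=0$. By (14), $\tau(A)$ and $\tau(B)$ are then multiples of $D$, so they are zero. Hence $\tau$ vanishes on $S$, a contradiction. Therefore $\kappa(S)>D$, and Theorem 2.1 applies. □

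Taking $w=\mathbf 1$, and then $w$ from (7), we obtain the following.

**Corollary 4.2.** *For every $q\ge2$, some row (9) with $|J_1|=q+3$ has a $(q+1)$-term cut that is not derivable with $q$-term cuts. For every $p\ge6$, some row (9) with $|J_1|=p$ has a cut (2) that is derivable, but only with more than $(s_{p-4}-1)(2s_{p-4}-3)$ terms.*

**Example** For three terms, much smaller data suffice. Take the row

$$x_k=0.6+1.2x_1+0.8x_2+4.4x_3-5.4x_4+\xi^+-\xi^-,$$

whose GMI cut is

$$\tfrac12x_1+\tfrac13x_2+x_3+\tfrac23x_4+\tfrac52\xi^++\tfrac53\xi^-\ge1 .$$

For the disjunction $(x_k\le0)\vee(x_k\ge1)\vee(x_k\ge3)$, the maximum in (2) is

$$\max\Big\{\frac{-r_j+m_1}{0.6},\ \frac{r_j+m_2}{0.4},\ \frac{r_j+3m_3}{2.4}\Big\}.$$

The multipliers $(1,-1,0)$, $(1,-1,0)$, $(5,-4,-1)$ and $(-6,5,1)$, for $j=1,\dots,4$, give

$$\tfrac12x_1+\tfrac13x_2+x_3-x_4+\tfrac52\xi^++\tfrac53\xi^-\ge1 ,\tag{15}$$

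which strictly dominates the GMI cut.

With $x_k=0$ and $\xi^\pm=0$, the cut (15) is tight at $p^1=(4,0,0,1)$, $p^2=(0,6,0,1)$ and $p^3=(0,0,6,5)$. With $x_k=0$ it is also tight at $A=(0,0,0,0)$ with $\xi^-=0.6$, and at $B=(0,0,1,1)$ with $\xi^+=0.4$. As in the proof above, the convex hull $S$ of these five points is critical.

The $p^i$ are congruent modulo 2. Also $A\equiv(p^2+p^3)/2\pmod3$ and $B\equiv(p^1+p^3)/2\pmod2$. So every form with values in $[0,1]$ on $S$ is constant on $S$, and $\kappa(S)>2$. The single infeasible term $x_k\ge3$ has thus turned the GMI cut into a cut of infinite split rank. In particular, no finite sequence of GMI and lopsided cuts yields (15).

## 5 Practical considerations

The size of $Q(p)$ raises two questions.

1. Do the copies have to be written down in order to evaluate (2)?
2. Do the derivations require very large cut generating linear programs?

The answer to both is no. If term $i$ occurs $w_i$ times, then choosing each multiplier as large as possible turns (2) into

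$$\bar\beta_j=\min\Big\{\beta:\ \sum_iw_i\Big\lfloor\frac{a_{i0}\beta-a_{ij}}{a_{i0}-b_i}\Big\rfloor\ge0\Big\},\qquad j\in J_1 .$$

The copies enter only as weights in a monotone search in one variable.

For the second question, use the certificates of Lemma 3.2 in Case 2 of the proof of Theorem 2.1. They have at most $p+1$ distinct forms, and only one copy of one form is treated differently from the rest. So every derivable inequality has a derivation by copy cuts in which each strengthened disjunction has at most $p+2$ distinct terms. Only the multiplicities are doubly exponential.

Our results do not bound the length of a derivation, and we have not tested the disjunctions (10) computationally. The separations also depend on general integer variables. If any 0-1 variable is nonconstant on a critical polyhedron $S$, then $\kappa(S)=2$. So the upper bounds remain true when $p$ counts only the integer variables that are not confined to $[0,1]$ on $P$.

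## 6 Conclusions

Redundant terms change what monoidal strengthening can prove. They do so through certificates of an empty Fine interior, and the number of terms needed is governed by the size of these certificates. Plain copies, as proposed in [6], already realize all of this power when they are combined with the constraints of the relaxation and used repeatedly. That power is complete for two integer variables besides $x_k$ and incomplete from three on. It is exhausted at a doubly exponential number of terms.

We have not determined $Q(p)$ exactly for $p\ge4$. The four-dimensional simplices of Lemma 3.2 have normalized volume at most 881 [16, Theorem 3.12], so $67\le Q(4)\le881$. It remains open whether the lower bound in Theorem 3.1 gives the true value.

## References

[1] K. Andersen, Q. Louveaux, R. Weismantel, An analysis of mixed integer linear sets based on lattice point free convex sets, Mathematics of Operations Research 35, 233-256 (2010)

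[2] G. Averkov, On finite generation and infinite convergence of generalized closures from the theory of cutting planes, arXiv:1106.1526 (2011)

[3] G. Averkov, J. Krümpelmann, B. Nill, Largest integral simplices with one interior integral point: solution of Hensley's conjecture and related results, Advances in Mathematics 274, 118-166 (2015)

[4] G. Averkov, C. Wagner, R. Weismantel, Maximal lattice-free polyhedra: finiteness and an explicit description in dimension three, Mathematics of Operations Research 36, 721-742 (2011)

[5] E. Balas, R. G. Jeroslow, Strengthening cuts for mixed integer programs, European Journal of Operational Research 4, 224-234 (1980)

[6] E. Balas, A. Qualizza, Stronger cuts from weaker disjunctions, manuscript (2010)

[7] A. Basu, G. Cornuéjols, F. Margot, Intersection cuts with infinite split rank, Mathematics of Operations Research 37, 21-40 (2012)

[8] V. V. Batyrev, Projecting lattice polytopes according to the Minimal Model Program, arXiv:2307.16306 (2023)

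[9] W. Cook, R. Kannan, A. Schrijver, Chvátal closures for mixed integer programming problems, Mathematical Programming 47, 155-174 (1990)

[10] A. Del Pia, On the rank of disjunctive cuts, Mathematics of Operations Research 37, 372-378 (2012)

[11] A. Del Pia, R. Weismantel, On convergence in mixed integer programming, Mathematical Programming 135, 397-412 (2012)

[12] S. S. Dey, S. Pokutta, Design and verify: a new scheme for generating cutting-planes, Mathematical Programming 145, 199-222 (2014)

[13] L. Esser, B. Totaro, C. Wang, Varieties of general type with doubly exponential asymptotics, Transactions of the American Mathematical Society, Series B 10 (2023)

[14] M. Jörg, k-Disjunctive cuts and a finite cutting plane algorithm for general mixed integer linear programs, arXiv:0707.3945 (2007)

[15] A. M. Kasprzyk, Toric Fano three-folds with terminal singularities, Tohoku Mathematical Journal 58, 101-121 (2006)

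[16] A. M. Kasprzyk, Classifying terminal weighted projective space, arXiv:1304.3029 (2013)

[17] A. M. Kazachkov, E. Balas, Monoidal strengthening of simple V-polyhedral disjunctive cuts, arXiv:2303.00237 (2023)
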